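# Asymptotically Exact Trade-off among Look-Ahead, Relay Density and Bad Hops in Impromptu Deployment of a Wireless Relay Network along a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work is motivated by the question of how much is lost when relays are placed during a walk along a line, instead of after a complete survey. We use the model of Chattopadhyay, Coupechoux and Kumar: shadowing is independent across links, a hop spans at most $B$ steps, and packets pass through every relay. A policy has *depth* $D$ if it decides about each location after seeing links at most $D$ steps beyond it. A hop is *bad* if it misses an outage target at full power.

For log-normal shadowing, fixed $B$ and power tending to infinity, we determine the least number of bad hops per step up to a factor $1+o(1)$. The result covers every depth, either with no relay constraint or with a non-integer lower bound on the mean hop length. With no constraint, the diversity order is $B+D(D+1)/2$ for $D\le B-1$. The pure as-you-go and explore-forward approaches both have order $B$. A simple rule with the depth of explore-forward, but with more measurements, matches planned deployment, whose order is $B(B+1)/2$.

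Next, we consider the original average cost objective, with Rayleigh fading, fixed $B$ and path-loss exponent, and hop costs ranging over a factor $\rho$. In the worst case over shadowing distributions, explore-forward loses a factor $\rho^{(B-1)/(B+1)+o(1)}$ against planned deployment. Every depth below $B$ loses a power of $\rho$, whereas depth $2B-1$ loses only $\rho^{o(1)}$.

## I. Introduction

In impromptu deployment, an agent walks away from a sink, measures radio links on the way, and leaves behind a chain of relays. Chattopadhyay, Coupechoux and Kumar [1] study two approaches. In the *pure as-you-go* approach, the agent decides about each location on reaching it. In the *explore-forward* approach, the agent measures the links from the last relay to all admissible next locations, and then returns to one of them.

The optimal policy within each approach is found in [1], and explore-forward is shown to be the better of the two. *Planned* deployment, in which all links are measured first, is mentioned as the ideal, but the distance to it is not quantified.

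In this paper, we ask how far these policies can be improved when each decision may be deferred by $D$ steps. We keep the independent shadowing and the chain routing of [1], and denote the longest admissible hop by $B$.

We first count the hops that miss an outage target. We prove a lower bound for all policies of depth $D$ with a given relay budget, and give an algorithm that meets it asymptotically, including the constant factor. The regime is log-normal shadowing at high power, with $B$ fixed. The relay budget is either absent or corresponds to a non-integer mean hop length. In this regime:

1. One step of look-ahead already gives fewer bad hops than explore-forward, which looks $B-1$ steps ahead.
2. The least depth that matches planned deployment is exactly $B-1$ without a relay budget, and exactly $B$ with one.

The gain comes from testing the links *out of* a location before placing a relay there. Neither approach of [1] does this.

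We then turn to the average cost objective of [1] under Rayleigh fading. We find the worst-case exponent of the gap between explore-forward and planned deployment, and show that looking two full hops ahead reduces this exponent to zero. For this objective, we locate the least sufficient depth only between $B$ and $2B-1$.

### A. Related Work

Measurement-based deployment was formulated in [2], with an outage requirement on each hop. Backtracking was added in [3], and learning algorithms in [1] and [4]. In these papers, links are measured to nodes that have already been placed. A numerical comparison with offline placement appears in [5], where the offline advantage is knowledge of the length of the line.

For layered networks with relays already in place, Gui, Dai and Cimini [6] compare optimal, hop-by-hop and block routing. There the links at the source and the destination limit the diversity order. Dayarathna et al. [7] study sliding windows in that model by approximation and simulation. The relation between diversity and minimum cuts is known [8], and our bound for planned deployment is the usual cut bound. To our knowledge, the optimal trade-off for finite depth has not been determined before.

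Ratios that are polynomial in the cost range also occur in minimization prophet inequalities; see Li and Wu [9]. Our second algorithm applies the conditional expectation method of Erdős and Selfridge [10] to the random minimizers of [11], [12]. The spacing distribution of minimizers is known, and we include a short derivation.

### B. Organization

Section II describes the model. Section III gives the lower bounds, and Section IV the matching algorithm. Section V states the trade-off and compares the approaches. Section VI treats the average cost, and Section VII concludes. Most proofs are in the appendices.

## II. System Model and Notation

### A. Channel Model and Bad Links

The potential locations are $0,1,2,\dots$, with the sink at $0$. Fix $B\ge2$. A *link* is a pair $e=(i,j)$ with $1\le j-i\le B$; it starts at $i$ and ends at $j$. Our $B$ is the $A+B$ of [1], and skipping the first $A$ locations is a restriction that a policy may choose to obey.

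The shadowing variables $W_e>0$ are i.i.d. across links. The outage probability $Q_{out}(u,\gamma,w)$ is nondecreasing in the length $u$, and nonincreasing in the power $\gamma$ and the shadowing $w$. Powers come from a finite set $\mathcal S$ with extreme values $P_{\min}>0$ and $P_{\max}$. Under Rayleigh fading with path-loss exponent $\eta>0$,
$$Q_{out}(u,\gamma,w)=1-\exp\!\big(-a u^{\eta}/(\gamma w)\big)\tag{1}$$
for a constant $a>0$.

Fix an outage target in $(0,1)$. As in [1, Section V-A], a link is *good* if its outage at power $P_{\max}$ is below the target. Otherwise it is *bad*. Let $q_u$ be the probability that a link of length $u$ is bad, so that $q_1\le\dots\le q_B$.

We regard pairs of length greater than $B$ as bad, and put $q_u=1$ for $u>B$. A location is a *dead end* if all $B$ links starting there are bad.

### B. Deployment Process and Depth

Let $X_t=1$ if a relay is placed at $t$, and $X_t=0$ otherwise. We count the sink as a relay. Consecutive relays must be at most $B$ steps apart, and the link between them is a *hop*. Packets traverse every hop.

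**Definition 1.** A policy has *depth* $D$ if each $X_t$ is a function of the shadowing on the links within $[0,t+D]$ and of independent private randomness. Planned deployment, denoted by $D=\infty$, may use all links.

Pure as-you-go policies have depth $0$. Explore-forward policies choose each relay from the links that start at earlier relays, and have depth $B-1$.

Depth measures only how long a decision is deferred. Measuring a link between two undecided locations requires a temporary node, and we do not charge for placing and collecting it. Our lower bounds allow unlimited measurements within the explored segment.

### C. Deployment Objective

Let $N_x$ be the number of hops that start in $[0,x)$, and let $K_x$ be the number of these that are bad. The *relay rate* and the *bad-hop rate* of a policy are
$$\overline N=\limsup_{x\to\infty}\frac{\mathbb E N_x}{x},\qquad \beta=\limsup_{x\to\infty}\frac{\mathbb E K_x}{x}.$$

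For $1\le\mu<B$, let $\beta_D(\mu)$ be the infimum of $\beta$ over policies of depth $D$ with $\overline N\le1/\mu$. Define $\beta_{ef}(\mu)$ in the same way for explore-forward policies. Thus $\mu$ is the required mean hop length, and $\mu=1$ imposes no constraint.

Without fading, $Q_{out}\in\{0,1\}$. Then $\beta_D(\mu)$ is the infimum of the feasible outage levels in the constrained problem (4) of [1]. With fading, it measures violations of a per-hop guarantee. The average cost problem (3) of [1] is treated in Section VI.

## III. Lower Bounds on the Bad-Hop Rate

For $D\ge1$, define
$$\Phi_D=\Big(\prod_{u=1}^{D}q_u^{\,u}\Big)\,q_{D+1}^{\,D}\prod_{u\ge D+2}q_u .\tag{2}$$
In particular, $\Phi_1=q_1q_2\cdots q_B$ is the probability of a dead end. Also, $\Phi_B=q_1q_2^2\cdots q_B^B$ is the probability that all links across a given step, away from the sink, are bad.

**Theorem 1.** Every policy of depth $0$, and every explore-forward policy, has $\beta\ge\Phi_1/B$.

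*Proof:* Under these policies, $X_t$ is independent of the links that start at $t$. A relay at a dead end starts a bad hop. Hence $\mathbb EK_x\ge\Phi_1\mathbb EN_x\ge\Phi_1x/B$. ∎

**Theorem 2.** For $1\le D<\infty$ and every integer $j$ with $0\le j<\mu$,
$$\beta_D(\mu)\ \ge\ \max\Big\{\frac{1-j/\mu}{B},\ 1-\frac j\mu-Bq_1\Big\}\;q_{D+1+j}\,\Phi_D .$$
Moreover, $\beta_\infty(\mu)\ge\max\{1/B,\,1-Bq_1\}\,\Phi_B$.

*Proof:* See Appendix A. ∎

*Remark:* The proof makes every link across one step bad, except the links whose starting point the policy has already had to abandon. This is why finite depth is vulnerable to fewer bad links than a full cut contains. A relay budget adds a second weakness: for at least a fraction $1-j/\mu$ of the locations, the last relay is $j$ or more steps behind.

## IV. CompareReach: A Matching Deployment Algorithm

Fix $1\le D\le B$. For $i\le t$, let the *reach* $R(i,t)$ be the number of good links from $i$ to $\{t+1,\dots,t+D\}$. Attach to the locations i.i.d. *target hop lengths* $T_0,T_1,\dots$, independent of the shadowing and distributed as a variable $T\in\{1,\dots,B\}$.

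**Algorithm 1 (CompareReach).** To decide about $t\ge1$, let $r$ be the last relay before $t$. Apply the first of the following steps that is applicable.

- *Step 1 (pass).* If $(r,t)$ is bad and $t<r+B$, do not place a relay.
- *Step 2 (stretch).* Do not place a relay if all of the following hold:
  - $t<r+T_r$;
  - the links from $r$ to $t+1,\dots,\min\{t+D,r+B\}$ are good;
  - the links from $t+1$ to $t+2,\dots,t+D$ are good.
- *Step 3 (compare).* Place a relay at $t$ if and only if $R(t,t)\ge R(r,t)$.

At $t=r+B$, Step 3 applies with $R(r,t)=0$, so a relay is placed. The algorithm is therefore a valid policy of depth $D$.

It needs no knowledge of the propagation model. It measures at most $D+1$ new links per step, namely those from $t+D$ to the $D$ preceding locations and to the last relay. If $T\equiv1$, Step 2 never applies, and the rule simply keeps whichever of $r$ and $t$ reaches more of the next $D$ locations.

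Let $p_c$ be the probability that at least $c$ of the pairs $(t,t+1),\dots,(t,t+D+1)$ are bad.

**Theorem 3.** Algorithm 1 satisfies $\overline N\le(1+2B^3q_B)/\mathbb ET$ and
$$\beta\ \le\ \min\Big\{1,\ p_1+\overline N\;\mathbb E\sum_{s=1}^{T-1}q_{D+1+s}\Big\}\;p_2p_3\cdots p_D\,\Phi_1 .\tag{3}$$
In particular, $\beta\le p_1p_2\cdots p_D\,\Phi_1$ if $T\equiv1$.

*Proof:* See Appendix B. ∎

*Remark:* Under Step 3, the number of good links in view can fall by at most one at a time. The $c$-th fall requires a location with at least $c$ bad forward pairs, which explains the product in (3).

## V. Comparison among the Deployment Approaches

### A. The Optimal Trade-off

**Assumption 1.** $B$ is fixed, and the channel varies along a sequence with $q_1>0$ and $q_u/q_{u+1}\to0$ for $1\le u\le B$. In particular, $q_B\to0$.

Under (1) with log-normal shadowing of $\sigma$ dB, $q_u$ is the standard Gaussian tail at $(M-10\eta\log_{10}u)/\sigma$. Here $M$ is the margin, in dB, of a link of length one. Hence Assumption 1 holds as $P_{\max}\to\infty$. We write $f\sim g$ for $f/g\to1$.

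**Theorem 4.** Suppose that Assumption 1 holds. Let $\mu=1$, or let $\mu\in(1,B)$ be a non-integer, and put $m=\lceil\mu\rceil$.

(i) For $1\le D\le B$, with $j=\min\{m-1,\,B-D\}$,
$$\beta_D(\mu)\ \sim\ \Big(1-\frac j\mu\Big)\,q_{D+1+j}\,\Phi_D .$$

(ii) For $B\le D\le\infty$, we have $\beta_D(\mu)\sim\Phi_B$.

(iii) For the two approaches of [1],
$$\beta_0(\mu)\sim\Big(1-\frac{m-1}{\mu}\Big)\prod_{u=m}^{B}q_u,\qquad \beta_{ef}(\mu)\sim\frac{\Phi_1}{B}.$$

*Proof:* See Appendix C. ∎

Define the *diversity order* of an optimal rate $\beta$ as $\lim \ln\beta/\ln q_1$.

**Corollary 1.** Assume (1) and log-normal shadowing, let $P_{\max}\to\infty$, and let $\mu$ be as in Theorem 4. The diversity order is $B-m+1$ for pure as-you-go, and $B$ for explore-forward. For depth $D$, it is
$$B+\frac{D(D+1)}2-\mathbb 1\{m+D>B\}\quad\text{if }1\le D\le B-1,$$
and $B(B+1)/2$ if $D\ge B$.

*Proof:* We have $\ln q_u/\ln q_1\to1$ for $u\le B$. It remains to count the factors $q_u$ with $u\le B$ in Theorem 4. ∎

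**Discussion of Theorem 4:**

(i) *What explore-forward achieves.* It keeps diversity order $B$ at every relay density, while the order of pure as-you-go falls as the hops get longer. It never exceeds $B$.

(ii) *One step of look-ahead.* If $\mu<B-1$, then $\beta_1(\mu)/\beta_{ef}(\mu)\to0$. The same holds for $\mu=1$. If $\mu>B-1$, the ratio tends to $B(1-(B-1)/\mu)<1$.

(iii) *The depth that replaces planning.* For $\mu=1$, we have $\beta_{B-1}\sim q_B\Phi_{B-1}=\Phi_B$, while $\beta_{B-2}/\Phi_B\to\infty$. For $\mu>1$, we have $\beta_{B-1}\sim(1-1/\mu)\Phi_B/q_B$, so depth $B$ is necessary.

### B. Numerical Comparison

Table I lists the diversity orders for $B=5$, the value used in [1]. Its second row includes the mean hop length of about $2.29$ steps reported there for OptExploreLim.

**Table I: Diversity orders for $B=5$**

| | As-you-go | Explore-forward | $D=1$ | $D=2$ | $D=3$ | $D=4$ | $D\ge5$, planned |
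|---|---|---|---|---|---|---|---|
| $\mu=1$ | 5 | 5 | 6 | 8 | 11 | 15 | 15 |
| $2<\mu<3$ | 3 | 5 | 6 | 8 | 10 | 14 | 15 |

Theorems 1–3 also apply at finite power. Take the forest parameters and the 3% target of [1, Section V-A]. We take the reference distance to be 1 m, which reproduces the choice $B=5$ made there. Then
$$(q_1,\dots,q_5)\approx(1.88\times10^{-4},\ 0.0428,\ 0.260,\ 0.547,\ 0.761).$$
With no relay constraint, the bounds are as follows.

- Both approaches of [1] have $\beta\ge1.7\times10^{-7}$.
- CompareReach with $D=4$ and $T\equiv1$ has $\beta\le2.7\times10^{-10}$.
- Planned deployment has $\beta\ge1.3\times10^{-10}$.

Thus, at the depth of explore-forward, the bad-hop rate falls by a factor of more than 600. Planning can gain at most a further factor of about two.

## VI. Average Cost per Step

### A. Formulation

In this section we assume (1) and allow any shadowing distribution. As in [1], a hop of length $u$ with shadowing $w$ costs
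$$\min_{\gamma\in\mathcal S}\big(\gamma+\xi_{out}Q_{out}(u,\gamma,w)\big)+\xi_{relay},$$
where $\xi_{out},\xi_{relay}\ge0$. Divide this by $P_{\min}+\xi_{relay}$, and call the result $C_u(w)$. Then
$$1\le C_u(w)\le\rho:=1+\frac{\xi_{out}}{P_{\min}+\xi_{relay}} .$$

Let $\lambda_D$ and $\lambda_{ef}$ be the optimal long-run expected costs per step for depth $D$ and for explore-forward. The latter is attained by OptExploreLim [1, Theorem 3].

For fixed $B$ and $\eta$, let $\Lambda_D(\rho)$ be the supremum of $\lambda_D/\lambda_\infty$ over shadowing distributions, power sets and multipliers with the given $\rho$. Define $\Lambda_{ef}(\rho)$ likewise. Put $d=B(B+1)/2$.

### B. The MinimizerExplore Algorithm

CompareReach protects against one outage threshold. The average cost requires protection against all thresholds at once. We obtain it by imitating a random chain that uses all links equally often and forgets its past within a bounded distance.

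Give the integers i.i.d. uniform labels. Put $Y_v=1$ if $v$ has the smallest label in some window of $B$ consecutive integers, and $Y_v=0$ otherwise. This is the minimizer process [11], [12]. A link between consecutive points with $Y=1$ is a *reference hop*.

**Lemma 1.** Every link $(i,j)$ is a reference hop with probability $1/d$. This event is independent of $(Y_v)_{v\le j-2B}$.

*Proof:* See Appendix D. ∎

Let $j(e)$ denote the end of link $e$. Suppose that measuring $e$ reveals a score $y(e)\ge0$. For a pattern $(x_0,\dots,x_t)$ that $(Y_0,\dots,Y_t)$ takes with positive probability, define
$$\Psi_t(x_0,\dots,x_t)=\sum_{e\subset[0,\,t+2B-1]}y(e)\,\mathbb P\big(e\text{ is a reference hop}\mid Y_0=x_0,\dots,Y_t=x_t\big).$$
The probability is over the labels only.

**Algorithm 2 (MinimizerExplore).** Put $X_0=1$. For $t\ge1$, choose $X_t$ to minimize $\Psi_t(X_0,\dots,X_t)$ among the values that give a pattern of positive probability.

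Such a pattern has no $B$ consecutive zeros, so this is a valid policy of depth $2B-1$.

**Theorem 5.** For every array of nonnegative scores and every $t$, Algorithm 2 satisfies
$$\sum_{\text{hops }e\subset[0,t]}y(e)\ \le\sum_{j(e)<2B}y(e)+\frac1d\sum_{2B\le j(e)<t+2B}y(e).\tag{4}$$

*Proof:* See Appendix D. ∎

*Remark:* Even planned deployment cannot improve the factor $1/d$. To see this, give score one to the $d$ links across every $B$-th step, and zero to the others.

### C. Comparison with Planned Deployment

**Theorem 6.** Assume (1), fix $B\ge2$ and $\eta>0$, and let $\rho\to\infty$.

(i) $\Lambda_{ef}(\rho)=\rho^{(B-1)/(B+1)+o(1)}$.

(ii) For $0\le D\le B-2$, we have $\Lambda_D(\rho)\ge\rho^{\,1-(B+D(D+1)/2)/d-o(1)}$.

(iii) $\Lambda_{B-1}(\rho)\ge\rho^{(d-1)/d^2-o(1)}$.

(iv) $\Lambda_{2B-1}(\rho)=\rho^{o(1)}$.

*Proof:* See Appendix D. ∎

*Remark:* The lower bounds in (i) and (ii) use log-normal shadowing with large $\sigma$. Part (iii) uses a three-point distribution. The policy in (iv) uses the shadowing distribution, and we make no claim about its computational cost.

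## VII. Conclusion

Under independent shadowing and Assumption 1, we have determined the optimal bad-hop rate at every depth, both without a relay budget and for non-integer mean hop lengths. The policies of [1] are optimal within their approaches, but their diversity order is at most $B$. Testing a location's forward links before placing a relay raises it to $B(B+1)/2$.

The following questions remain open.

(i) For the average cost, which depth between $B$ and $2B-1$ is the least that gives the ratio $\rho^{o(1)}$?

(ii) What is the exact rate at integer $\mu\ge2$? There the rare extra relays must be paid for by a vanishing fraction of longer hops.

(iii) How does the trade-off change for multi-connected networks?

## References

[1] A. Chattopadhyay, M. Coupechoux and A. Kumar, "Sequential decision algorithms for measurement-based impromptu deployment of a wireless relay network along a line," arXiv:1502.06878.

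[2] A. Chattopadhyay, M. Coupechoux and A. Kumar, "Measurement based impromptu deployment of a multi-hop wireless relay network," arXiv:1301.3302.

[3] A. Chattopadhyay, M. Coupechoux and A. Kumar, "As-you-go deployment of a wireless network with on-line measurements and backtracking," arXiv:1308.0686.

[4] A. Chattopadhyay, A. Ghosh and A. Kumar, "Asynchronous stochastic approximation based learning algorithms for as-you-go deployment of wireless relay networks along a line," arXiv:1709.01566.

[5] A. Chattopadhyay, A. Sinha, M. Coupechoux and A. Kumar, "Deploy-as-you-go wireless relay placement: An optimal sequential decision approach using the multi-relay channel model," arXiv:1709.03390.

[6] B. Gui, L. Dai and L. J. Cimini, "Routing strategies in multihop cooperative networks," *IEEE Trans. Wireless Commun.*, vol. 8, 2009.

[7] S. Dayarathna, R. Senanayake and J. Evans, "Performance analysis of relay selection schemes in multi-hop decode-and-forward networks," arXiv:2308.08433.

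[8] S. Oveis Gharan, A. Bayesteh and A. K. Khandani, "On the diversity-multiplexing tradeoff in multiple-relay network," arXiv:0803.3117.

[9] H. Li and X. Wu, "Minimization prophet inequality with bounded costs," arXiv:2609.06464.

[10] P. Erdős and J. L. Selfridge, "On a combinatorial game," *J. Combin. Theory Ser. A*, vol. 14, 1973.

[11] S. Schleimer, D. S. Wilkerson and A. Aiken, "Winnowing: Local algorithms for document fingerprinting," *Proc. ACM SIGMOD*, 2003.

[12] M. Roberts, W. Hayes, B. R. Hunt, S. M. Mount and J. A. Yorke, "Reducing storage requirements for biological sequence comparison," *Bioinformatics*, vol. 20, 2004.

## Appendix A: Lower Bounds on the Bad-Hop Rate

**Proof of Theorem 2.** Let $\mathcal F_n$ be generated by the private randomness and the links within $[0,n]$. Let $s_t$ be the distance from $t$ to the last relay in $[0,t]$. Each relay accounts for at most $j$ locations with $s_t<j$. Hence
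$$\sum_{t<x}\mathbb P(s_t\ge j)\ \ge\ x-j\,\mathbb EN_x .\tag{5}$$

*The blocking event.* Fix $t$ and put $n=t+D$. For $k\ge1$, let $i_k$ be the last relay in $[0,\min\{t+k-1,n\}]$, and put
$$L_k=\{i_k\}\cup\{t+k,\dots,n\}.$$
By Definition 1, $L_k$ is $\mathcal F_{n+k-1}$-measurable. Let $E_t$ be the event that $(i,n+k)$ is bad for every $k\ge1$ and every $i\in L_k$. The conditions with $k>B$ hold automatically.

Let $(i,n+k)$, with $i\le n$ and $k\ge1$, be the hop across the step $(n,n+1)$. Then $i$ is the last relay in $[0,n]$. If $i\ge t+k$, then $i\in L_k$. Otherwise $i=i_k$. In both cases, this hop is bad on $E_t$.

*Its probability.* The links ending at $n+k$ are independent of $\mathcal F_{n+k-1}$. Given $\mathcal F_{n+k-1}$, the $k$-th condition therefore has probability
$$q_{n+k-i_k}\prod_{u=k}^{D}q_u.$$
We have $n+1-i_1=D+1+s_t$, and $n+k-i_k\ge\max\{D+1,k\}$ for $k\ge2$. Since $q_u$ is nondecreasing, successive conditioning gives
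$$\mathbb P(E_t\mid\mathcal F_n)\ \ge\ q_{D+1+s_t}\,q_{D+1}^{D}\prod_{k\ge D+2}q_k\;\prod_{k=1}^D\prod_{u=k}^Dq_u\ =\ q_{D+1+s_t}\Phi_D .$$

*Counting hops.* A hop crosses at most $B$ steps, so
$$\mathbb EK_{x+D}\ \ge\ \frac1B\,q_{D+1+j}\Phi_D\sum_{t<x}\mathbb P(s_t\ge j).\tag{6}$$
Together with (5), this gives the first term of the maximum.

For the second term, let $G_t\in\mathcal F_n$ be the event that all links $(i,i+1)$ with $n-B<i<n$ are good. Then $\mathbb P(G_t^c)\le Bq_1$.

Since $D\ge1$, we have $n\in L_1$, so $(n,n+1)$ is bad on $E_t$. Two values of $t$ for which $E_t\cap G_t$ occurs are therefore at least $B$ apart, and they give different bad hops. Hence
$$\mathbb EK_{x+D}\ \ge\ q_{D+1+j}\Phi_D\sum_{t<x}\big(\mathbb P(s_t\ge j)-Bq_1\big),$$
and (5) gives the second term.

For $D=\infty$, use instead the event that all links across $(n,n+1)$ are bad. For $n\ge B-1$, it has probability $\Phi_B$ and is independent of $\mathcal F_n$. The same two counts apply. ∎

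## Appendix B: CompareReach

**Proof of Theorem 3.** Let $r_t$ be the last relay before $t$. Call $t\ge1$ a *candidate* if Step 1 does not apply at $t$.

*1) Bad hops start at dead ends.* Suppose that a relay $r$ has a good link, and let $(r,v)$ be the longest one. If no relay is placed strictly between $r$ and $v$, then Step 3 applies at $v$ with $R(r,v)=0$, and a relay is placed. Thus the next relay is a candidate in $(r,v]$. Every such candidate has a good link to $r$.

*2) Levels.* Let $c_t$ be the number of bad pairs among $(r_t,t),\dots,(r_t,t+D)$. Let $b_t$ be the number of bad pairs among $(t,t+1),\dots,(t,t+D+1)$. Define the *level* of a candidate $t$ by
$$\ell_t=\begin{cases}\min\{c_t,1\}&\text{if Step 2 was applied at }t-1,\\ c_t&\text{otherwise.}\end{cases}$$

We claim that, if Step 3 is applied at $t$, then
$$c_{t+1}\le\min\{\ell_t+1,\ b_t\}.\tag{7}$$
Step 3 keeps the larger reach, so
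$$c_{t+1}\le D+1-\max\{R(r_t,t),R(t,t)\}.$$
Since $R(r_t,t)\ge D-c_t$, we get $c_{t+1}\le c_t+1$. If Step 2 was applied at $t-1$, then also $R(t,t)\ge D-1$, so $c_{t+1}\le2$. This proves $c_{t+1}\le\ell_t+1$.

If a relay is placed at $t$, then $c_{t+1}=b_t$. Otherwise $R(r_t,t)\ge R(t,t)+1$, so $c_{t+1}\le D-R(t,t)\le b_t$. This proves (7).

If Step 1 is applied at $t$, then $c_{t+1}\le c_t$, because a bad pair leaves the count and only one pair enters. Hence the right side of (7) also bounds the level of the next candidate.

Finally, a relay placed at a dead end $t\ge1$ has $\ell_t\ge D$. Indeed, $R(r_t,t)\le R(t,t)=0$ gives $c_t\ge D$. If Step 2 was applied at $t-1$, then $R(t,t)\ge D-1$ forces $D=1$, and so $\ell_t=1=D$.

*3) Counting candidates of high level.* Let $\mathcal H_t$ be generated by the targets and the links that start before $t$. Step 2 at $t-1$ looks at links that start at $t$. To retain independence, we cover the events of interest by events in $\mathcal H_t$.

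The decision at $v-1$ uses only links that start at or before $v$. Hence $r_v$, the event that $v$ is a candidate, and $\ell_v$ are $\mathcal H_{v+1}$-measurable.

For a candidate $v$, let $\nu(v)>v$ be the next candidate that would result from applying Step 3 at $v$, whether or not that step is applied. This variable is also $\mathcal H_{v+1}$-measurable. Therefore the following events belong to $\mathcal H_t$, for $1\le c\le D$:

- $A_t^c$: some candidate $v<t$ has $\nu(v)=t$, $\ell_v\ge c-1$ and $b_v\ge c$;
- $S_t$: we have $t\ge2$ and, with $r=r_{t-1}$, both $t-1<r+T_r$ and the pair $(r,t+D)$ is bad;
- $J_t$: $t$ is the first candidate.

Let $\hat A_t^0$ be the sure event. Put $\hat A_t^1=A_t^1\cup S_t\cup J_t$, and $\hat A_t^c=A_t^c\cup J_t$ for $c\ge2$. We claim that
$$\{t\text{ is a candidate},\ \ell_t\ge c\}\subset\hat A_t^c.\tag{8}$$

Let $c\ge1$, and suppose that $t$ has a preceding candidate $v$. If Step 3 was applied at $v$, then $A_t^c$ occurs by part 2.

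If Step 2 was applied at $v$, then $t=v+1$ and $c=1$. Some pair among $(r_v,t),\dots,(r_v,t+D)$ is bad. By the test in Step 2, that pair is either the last one or longer than $B$. In both cases the last one is bad, so $S_t$ occurs. This proves (8).

Put $a_c=\sum_{1\le t<x}\mathbb P(\hat A_t^c)$. Each $v$ has a single value $\nu(v)$, and $b_v$ is independent of $\mathcal H_v$. By (8),
$$\sum_{t<x}\mathbb P(A_t^c)\le\sum_{v<x}\mathbb P\big(\hat A_v^{c-1},\,b_v\ge c\big)=p_c\,a_{c-1}.$$
Consequently,
$$a_1\le\min\Big\{x,\ 1+p_1x+\sum_{t<x}\mathbb P(S_t)\Big\},\qquad a_c\le1+p_ca_{c-1}\quad(2\le c\le D).\tag{9}$$

The event that $t$ is a dead end is independent of $\mathcal H_t$. Parts 1 and 2, together with (8), give
$$\mathbb EK_x\le1+\Phi_1a_D.\tag{10}$$

*4) The effect of stretching.* The relay $r_{t-1}$ is determined by the targets and the links within $[0,t+D-2]$. These are independent of the links ending at $t+D$. Hence, with $r=r_{t-1}$ and $s=t-1-r$,
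$$\mathbb P(S_t)=\mathbb E\big[\mathbb 1\{s<T_r\}\,q_{D+1+s}\big].$$
Group these terms by $r$. Since $X_r$ is independent of $T_r$,
$$\sum_{t<x}\mathbb P(S_t)\le\mathbb EN_x\cdot\mathbb E\sum_{s=1}^{T-1}q_{D+1+s}.$$
Combining this with (9) and (10), dividing by $x$ and letting $x\to\infty$ proves (3).

*5) The relay rate.* If $X_r=1$ and all links within $[r,r+2B]$ are good, the hop from $r$ has length exactly $T_r$. That interval contains a bad link with probability at most $2B^2q_B$. The hops that start in $[0,x)$ have total length at most $x+B$. Therefore
$$x+B\ \ge\ \mathbb ET\cdot\mathbb EN_x-2B^3q_B\,x,$$
which gives the bound on $\overline N$. ∎

## Appendix C: Comparison among the Deployment Approaches

**Proof of Theorem 4.**

*(i)* The lower bound follows from Theorem 2, since $j<\mu$ and $q_1\to0$.

For the upper bound, note that $p_c\ge\prod_{u=D+2-c}^{D+1}q_u$. In the union bound over sets of $c$ pairs, every other term is of smaller order, by Assumption 1. Hence $p_c\sim\prod_{u=D+2-c}^{D+1}q_u$. It follows that $p_1\sim q_{D+1}$ and
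$$p_2\cdots p_D\,\Phi_1\ \sim\ q_{D+1}^{D-1}\prod_{u=2}^{D}q_u^{u-1}\cdot\Phi_1=\Phi_D .$$
For $\mu=1$, Theorem 3 with $T\equiv1$ now gives the result.

For $\mu>1$, fix $\mu'\in(\mu,m)$, and let $T\in\{m-1,m\}$ have mean $\mu'$. By Theorem 3, $\overline N\le(1+o(1))/\mu'$, so the relay constraint eventually holds. If $D=B$, then $j=0$, and (3) gives $\beta\le(1+o(1))\Phi_B$.

If $D<B$, then $1\le j\le T$ and $D+1+j\le B+1$. For $0\le s<j$, we have $q_{D+1+s}=o(q_{D+1+j})$. For $j\le s\le T-1$, we have $q_{D+1+s}=q_{D+1+j}$, because either $s=j=m-1$ or both sides equal one. Thus (3) gives
$$\beta\le(1+o(1))\,\frac{\mu'-j}{\mu'}\,q_{D+1+j}\Phi_D .$$
Letting $\mu'\downarrow\mu$ proves (i).

*(ii)* We have $\beta_\infty\le\beta_D\le\beta_B$. Apply Theorem 2 and part (i).

*(iii)* Consider a policy of depth $0$, and let $m\le i\le B$. On the event $s_t=i-1$, all links from the last relay to locations beyond $t$ are bad with conditional probability $\prod_{u=i}^Bq_u$, given $\mathcal F_t$. The current hop is then bad. Each hop contains at most one $t$ with $s_t=i-1$, so
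$$\mathbb EK_x\ge\Big(\prod_{u=i}^Bq_u\Big)\sum_{t<x}\mathbb P(s_t=i-1).$$
Dividing by the product, summing over $i$ and using (5), we obtain
$$\beta_0(\mu)\sum_{i=m}^B\Big(\prod_{u=i}^Bq_u\Big)^{-1}\ \ge\ 1-\frac{m-1}{\mu}.$$
The term $i=m$ dominates the sum, which gives the lower bound.

For the upper bound, draw for each hop a target $T\in\{m-1,m\}$ with mean $\mu$. Take the first good link of length at least $T$, or the link of length $B$ if there is none. This is a pure as-you-go policy with mean hop length at least $\mu$. Each hop is bad with probability $(\mu-m+1+o(1))\prod_{u=m}^Bq_u$. The renewal-reward theorem gives the matching bound.

For explore-forward, take the longest good link, or the link of length $B$ if there is none. Each hop is bad with probability $\Phi_1$, and the mean hop length tends to $B>\mu$. This matches Theorem 1. ∎

## Appendix D: Average Cost per Step

**Proof of Lemma 1.** Let $\omega(v)$ be the position of the smallest label in $[v,v+B-1]$. The map $\omega$ is nondecreasing. Hence the reference hops are the pairs $(\omega(v),\omega(v+1))$ with distinct entries.

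The entries are distinct exactly when the smallest label in $[v,v+B]$ is at an endpoint. One entry is then that endpoint, and the other is the position of the second smallest label. Thus $(i,j)$ is a reference hop if and only if one of the following holds:

- in $[i,i+B]$, the smallest label is at $i$ and the second smallest is at $j$;
- in $[j-B,j]$, the smallest label is at $j$ and the second smallest is at $i$.

These events are disjoint, and each has probability $1/(B(B+1))$. They involve only labels at positions at least $j-B$. The variables $Y_v$ with $v\le j-2B$ involve only labels at positions at most $j-B-1$. ∎

**Proof of Theorem 5.** Write $\Psi_t$ for $\Psi_t(X_0,\dots,X_t)$. The minimum over $X_t$ is at most the average under the conditional law of $Y_t$, given that $(Y_0,\dots,Y_{t-1})$ equals the pattern chosen so far.

In this average, the links ending before $t+2B-1$ contribute $\Psi_{t-1}$. By Lemma 1, each link ending at $t+2B-1$ has coefficient $1/d$. Hence
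$$\Psi_t\le\Psi_{t-1}+\frac1d\sum_{j(e)=t+2B-1}y(e).$$
Also $\Psi_0\le\sum_{j(e)<2B}y(e)$. Every hop within $[0,t]$ has coefficient one in $\Psi_t$, and all terms are nonnegative. This proves (4). ∎

**Proof of Theorem 6.** Since $1-e^{-kz}\le k(1-e^{-z})$ for $k\ge1$ and $z\ge0$,
$$C_1(w)\le C_u(w)\le B^\eta C_1(w)\qquad(1\le u\le B).$$
Put
$$h(\tau)=\mathbb P(C_1(W)>\tau),\qquad I=\int_0^\rho h(\tau)^d\,\mathrm d\tau\ \ge1 .$$

The hop across a step costs at least the minimum of $C_1(W_e)$ over the $d$ links across that step. This minimum has mean $I$, and a hop crosses at most $B$ steps. Hence
$$\lambda_\infty\ge I/B.\tag{11}$$
For $0<\theta\le d$, Hölder's inequality and $I\ge1$ give
$$\int_0^\rho h^\theta\le\rho^{1-\theta/d}I^{\theta/d}\le\rho^{1-\theta/d}I.\tag{12}$$

*Part (iv).* Fix $\theta\in(0,d)$, and choose $g>1$ with $\alpha:=\theta g^{2B-1}/d<1$. Let $F$ be the distribution function of $W$, and put $z(e)=-\ln F(W_e)$. These variables are independent. Since $\mathbb P(F(W)\le v)\le v$, we have $\mathbb Ee^{sz(e)}\le1/(1-s)$ for $0\le s<1$.

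Run Algorithm 2 with $y(e)=g^{j(e)}z(e)$. Let $Z_t$ be the value of $z$ on the hop ending at $t$, or zero if there is no such hop. By (4), $\theta Z_t\le\sum_e\alpha_ez(e)$, where
$$\alpha_e=\begin{cases}\theta g^{j(e)-t}&\text{if }j(e)<2B,\\ \theta g^{j(e)-t}/d&\text{if }2B\le j(e)<t+2B,\\0&\text{otherwise.}\end{cases}$$

For large $t$, every $\alpha_e$ is at most $\alpha$. At most $B$ links end at each location, so $\sum_e\alpha_e$ is bounded by a geometric series, uniformly in $t$. Therefore
$$\mathbb Ee^{\theta Z_t}\le\prod_e\frac1{1-\alpha_e}\le\exp\Big(\frac{\sum_e\alpha_e}{1-\alpha}\Big)\le\kappa,$$
where $\kappa$ depends only on $B$ and $\theta$.

The function $C_1$ is nonincreasing, so $C_1(W_e)>\tau$ implies $F(W_e)\le h(\tau)$. By Markov's inequality, the probability that a hop ends at $t$ and has $C_1(W_e)>\tau$ is at most $\kappa h(\tau)^\theta$. Integrating over $\tau$ and using (12),
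$$\lambda_\infty\le\lambda_{2B-1}\le B^\eta\kappa\,\rho^{1-\theta/d}I.\tag{13}$$
Since $\theta<d$ is arbitrary, (11) and (13) prove (iv).

*Upper bound in (i).* The explore-forward policy that takes the link with the largest $W_e$ costs at most $B^\eta\int_0^\rho h^B$ per step. By (11) and (12),
$$\Lambda_{ef}(\rho)\le B^{\eta+1}\rho^{1-B/d}.$$
Here $1-B/d=(B-1)/(B+1)$.

*Lower bounds in (i) and (ii).* Let $\rho$ be large, and put $q=\rho^{-1/d}$. Take a single power $P$, with $\xi_{relay}=0$ and $\xi_{out}=(\rho-1)P$. Then
$$C_1(w)=1+(\rho-1)\big(1-e^{-a/(Pw)}\big),$$
which decreases continuously from $\rho$ to $1$.

Let $W$ be log-normal, and choose $P$ so that $h(\rho/2)=q$. For each $\tau\in(1,\rho)$, the thresholds on $W$ that define $h(\tau)$ and $h(\rho/2)$ have a ratio independent of $P$ and $\sigma$. Hence $h(\tau)\to q$ as $\sigma\to\infty$. By dominated convergence, $I\to1+(\rho-1)q^d<2$. Fix $\sigma$ with $I\le2$. Then (13) gives $\lambda_\infty\le\rho^{o(1)}$.

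Now call a link bad if $C_1(W_e)>\rho/2$, so that $q_1=\dots=q_B=q$. The proofs of Theorems 1 and 2 use only that badness depends on the link's own shadowing and that $q_u$ is nondecreasing. They therefore apply here, with $\mu=1$ and $j=0$. A bad hop costs at least $\rho/2$, so
$$\lambda_{ef}\ge\frac{\rho\,q^B}{2B},\qquad\lambda_D\ge\frac{\rho\,q^{B+D(D+1)/2}}{2B}\quad(0\le D\le B-2).$$
This completes the proof of (i) and (ii).

*Part (iii).* Keep $q$ and the form of $C_1$, and put $p=q^{1/d}$. For large $\rho$, we have $2<1/q<\rho/2$. We can therefore choose the distribution of $W$ so that
$$C_1(W)=\begin{cases}\rho/2&\text{with probability }q,\\1/q&\text{with probability }p-q,\\2&\text{otherwise.}\end{cases}$$
Then $I\le2+p^d/q+\rho q^d=4$, so (13) gives $\lambda_\infty\le\rho^{o(1)}$. Call a link bad if $C_1(W_e)=\rho/2$.

Fix a policy of depth $B-1$ and a horizon $x$, and put $f=x^{-1}\sum_{t<x}\mathbb P(X_t=0)$. We bound the expected cost of the hops that start in $[0,x+B-1)$.

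Suppose first that $f\ge p/4$. Apply (6) with $D=B-1$ and $j=1$, noting that $s_t\ge1$ if and only if $X_t=0$. Since $q_{B+1}\Phi_{B-1}=q^{d-1}$, the expected cost is at least
$$\frac\rho2\cdot\frac{x f q^{d-1}}{B}\ \ge\ \frac{xp}{8Bq}.$$

Suppose instead that $f<p/4$. On average, $xp$ of the links $(t,t+1)$ with $t<x$ cost at least $1/q$. Such a link is a hop unless $X_t=0$ or $X_{t+1}=0$. The expected number of these links that are hops is thus at least $xp-2xf-1\ge xp/2-1$. The expected cost is at least $(xp/2-1)/q$.

One of the two cases holds for each $x$. Hence
$$\lambda_{B-1}\ \ge\ \frac{p}{8Bq}=\frac{\rho^{(d-1)/d^2}}{8B},$$
which proves (iii). ∎
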